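\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sech}{sech}

\title{The Minimum Number of Events for\\ Polynomial Control of a Slipping Unicycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many events a kinematic unicycle needs in order to
track a reference under a bounded lateral slip $d$. Between events, the inputs
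are polynomials of degree at most $p$, with no bound on their magnitude. As the
tolerance $\epsilon$ on the pose error tends to zero, $\epsilon^2$ times the
least number of events on $[0,T]$ converges to
$\int_0^T|d|\dd t/(\sqrt\gamma A_{p+1})$. Here $1/\gamma$ is the weight of the
heading error and $A_n$ is twice the largest signed area that a polynomial curve
of degree $n$ can sweep in the unit disc. We design an event-triggered
controller that attains this limit while knowing only a bound on the slip. We
then prove that
\[
A_n=\pi n-\tfrac1\pi\log^2(4\pi e\,n)+O(1).
\]
It follows that, for nonzero slip and small tolerance, polynomial packets of any
degree $p\ge1$ need fewer events than packets that carry equally many held input
values. The ratio of the two counts tends to $\pi$ as $p$ grows.
\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}
Harini, Rajan, Amrutur and Tallapragada~\cite{source} make a unicycle track a
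reference by sending, at each event, the coefficients of two polynomial inputs.
They prove that the tracking error is ultimately bounded, and they observe fewer
events than with zero-order hold (ZOH). Their analysis assumes perfect rolling,
and they list slip among the reasons why the error in their experiments exceeds
the designed bound. Lateral slip is particularly awkward, since it acts in the
one direction in which the robot cannot drive. Under a tight tolerance, the
robot has to undo it by repeated small parking maneuvers. We therefore ask how
much slip a single polynomial packet can undo, and whether a polynomial is a
better use of the packet than a list of input values.

\subsection{Literature Review}
Event-triggered tracking with ZOH is studied in~\cite{TC} for nonlinear systems
and in~\cite{Postoyan} for unicycles. References~\cite{RT,RPT} develop
event-triggered parameterized control, which includes the polynomial inputs
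of~\cite{source}, and~\cite{RT} allows external disturbances. Other schemes fill
the packet with input samples that the actuator holds~\cite{Demirel} or
interpolates linearly~\cite{LiSun}. These works analyze particular controllers.
They do not give the least number of events that a polynomial packet format
permits.

The mechanism that we use is classical. A unicycle moves sideways in proportion
to the area swept by its forward displacement and its
heading~\cite{Brockett,MS}. Morin and Samson~\cite{Morin} obtain practical
stabilization under arbitrary drift by moving the error along a small closed
curve or torus, and our controller can be viewed as a packetized relative of
theirs. The order $\epsilon^{-2}$ for the number of parking maneuvers, and for
related measures of complexity, is also known~\cite{Laumond,Jean,JP}. Exact
asymptotic constants are available when the cost is the \emph{length} of the
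trajectory~\cite{RGM,GZ}. Thus the exponent in our result is not new. To our
knowledge, the exact constant for the \emph{number of polynomial pieces} has not
been determined, and the extremal problem that defines it has not been studied.

\subsection{Contributions}
For the kinematic model with bounded slip and unconstrained input magnitudes, we
obtain the following.
\begin{itemize}
\item For every degree $p$, we find the exact coefficient of $\epsilon^{-2}$ in
the least number of events (Theorem~\ref{thm:events}). The lower bound covers
all triggering rules and all choices of coefficients, even those that know the
slip in advance. A causal controller without Zeno behavior attains it.
\item We show that the constant $A_n$ in this coefficient is the value of a
semidefinite program (Proposition~\ref{prop:extremal}), and we determine it up
to a bounded additive error (Theorem~\ref{thm:area}).
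\item We compare polynomial packets with sample lists of equal payload in the
limit of small tolerance (Corollary~\ref{cor:lists}).
\item For any symmetric convex tolerance on the longitudinal and heading errors,
we show that only the largest inscribed ellipse matters, to leading order in the
degree (Corollary~\ref{cor:john}).
\end{itemize}

\subsection{Notation}
Let $I:=[-1,1]$ and let $\|\cdot\|_I$ be the supremum norm on $I$. For a complex
valued function $f$ on an interval, let
\[
\A(f):=\int \im(\bar f f').
\]
This is twice the signed area swept by $f$ about the origin. It is unchanged by
rotations and by increasing reparameterizations, and $\A(\bar f)=-\A(f)$. Define
\begin{equation}\label{eq:An}
A_n:=\max\{\A(P):\ P:I\to\mathbb C \text{ a polynomial},\ \deg P\le n,\
\|P\|_I\le1\}.
\end{equation}
We use three classical facts~\cite{DL,Szego}.
\begin{itemize}
\item[(F1)] (Bernstein--Szeg\H{o}.) A real trigonometric polynomial $f$ of degree
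at most $n$ with $|f|\le1$ satisfies $f^2+(f'/n)^2\le1$. Applied to the
projections of $P(-\cos\phi)$, this shows that a polynomial curve $P$ of degree
at most $n$, on any compact interval, has length at most $\pi n\max|P|$.
\item[(F2)] (Markov, Bernstein.) If $\deg R\le k$, then
$\|R'\|_I\le k^2\|R\|_I$, and $|R((r+r^{-1})/2)|\le|r|^{-k}\|R\|_I$ for
$0<|r|\le1$.
\item[(F3)] (Fej\'er--Riesz.) A nonnegative cosine polynomial of degree at most
$k$ equals $|q(e^{i\phi})|^2$ for a real polynomial $q$ of degree at most $k$.
\end{itemize}

\section{PROBLEM SETUP}
This section adds slip to the model of~\cite{source} and defines the quantity to
be minimized.

\subsection{System Dynamics}
The robot has linear velocity $v$, angular velocity $\omega$ and lateral slip
velocity $d$:
\[
\dot x=v\cos\theta-d\sin\theta,\qquad \dot y=v\sin\theta+d\cos\theta,\qquad
\dot\theta=\omega .
\]
The reference is a unicycle without slip, with inputs $v_r,\omega_r$. Let
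$X=(x_e,y_e,\theta_e)$ be the reference pose minus the robot pose, expressed in
the robot frame. Then
\begin{equation}\label{eq:error}
\dot x_e=v_r\cos\theta_e-v+\omega y_e,\qquad
\dot y_e=v_r\sin\theta_e-\omega x_e-d,\qquad
\dot\theta_e=\omega_r-\omega .
\end{equation}
We make the following assumption throughout.
\begin{itemize}
\item[\textbf{(A1)}] The function $v_r$ is continuous, $\omega_r$ is Lipschitz,
and $|v_r|,|\omega_r|,|\dot\omega_r|\le M$. The slip $d$ is a measurable
function of time with $|d|\le D$, where $D>0$. Initially $X(0)=0$.
\end{itemize}
Fix an integer $p\ge0$ and let $n:=p+1$. An input is \emph{admissible} if there
are event times $0=t_0<t_1<\cdots$, finitely many in each bounded interval, such
that $v$ and $\omega$ are polynomials of degree at most $p$ on each
$[t_k,t_{k+1})$. We call each such piece a \emph{packet}. The case $p=0$ is ZOH.

We measure the error by the Lyapunov function used in~\cite{source}, which comes
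from~\cite{JN}:
\[
V=\tfrac12(x_e-c_3\hat\omega y_e)^2+\tfrac12y_e^2+\tfrac1{2\gamma}\theta_e^2,
\qquad
\hat\omega=\omega_r+\gamma y_ev_r\sinc\theta_e+c_2\gamma\theta_e .
\]
Here $\gamma>0$ and $c_2,c_3\ge0$ are arbitrary.

\subsection{Objective}
Fix $T>0$, the reference and the slip. Let $N_p(\epsilon)$ be the least number
of events in $[0,T)$ over all admissible inputs that keep $V\le\epsilon^2$ on
$[0,T]$. These inputs may depend on the whole function $d$. We wish to find
$\lim_{\epsilon\to0}\epsilon^2N_p(\epsilon)$, and to attain it with a controller
that measures $X$ and knows the reference and $D$, but not $d$.

\section{DESIGN OF THE CONTROLLER}\label{sec:design}
In this section, we build the controller from a maximizer of~\eqref{eq:An}.

\subsection{Control Law}
Let $\kappa:=c_3\omega_r$ and $\xi:=x_e-\kappa y_e$. We work in the coordinates
\begin{equation}\label{eq:coords}
Z:=\xi+\frac{i\theta_e}{\sqrt\gamma},\qquad
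\eta:=y_e-\kappa y_e\theta_e-\tfrac12\xi\theta_e,\qquad
U:=v+\frac{i\omega}{\sqrt\gamma}.
\end{equation}
Thus $Z$ is the directly actuated part of the error and $\eta$ is the lateral
part.

\begin{prop}\label{prop:extremal}
Problem~\eqref{eq:An} has a maximizer $P_*$ with all its zeros in the closed
upper half-plane, $P_*(-1)=1$ and $|P_*(1)|=1$. Such a maximizer is obtained
from a semidefinite program followed by a spectral factorization.
\end{prop}
\begin{proof}
A maximizer exists by compactness, and the chord from $1$ to $i$ shows that
$A_n\ge1$. If $P$ has zeros $z_j$, then for real $t$,
\begin{equation}\label{eq:zeros}
\im(\bar PP')(t)=|P(t)|^2\sum_j\frac{\im z_j}{|t-z_j|^2}.
\end{equation}
Reflecting zeros into the upper half-plane preserves $|P|$ on $\real$ and does
not decrease~\eqref{eq:zeros}. For a maximizer so reflected, \eqref{eq:zeros} is
a nonzero polynomial that is nonnegative on $\real$. If $|P|<1$ at an endpoint
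of $I$, we could extend the interval and rescale it to $I$, which would increase
$\A$. Hence $|P(\pm1)|=1$, and a rotation gives $P(-1)=1$.

Next, relax~\eqref{eq:An} by maximizing $\sum_j\A(P_j)$ over finite families of
polynomials of degree at most $n$ with $R:=\sum_j|P_j|^2\le1$ on $I$. The cost
and $R$ are linear in the positive semidefinite matrix
$\sum_j\mathbf c_j\mathbf c_j^*$, where $\mathbf c_j$ is the coefficient vector
of $P_j$. By (F3), the condition $1-R\ge0$ on $I$ is a semidefinite constraint.
Given a feasible family with $R\ne0$, write $R=|P|^2$ on $\real$, with the zeros
of $P$ in the closed upper half-plane. The rational functions $f_j=P_j/P$ are
bounded and analytic in the lower half-plane. So $\sum|f_j|^2$, which equals $1$
on $\real$, is at most $1$ below $\real$. Its vertical derivative
$-2\sum\im(\bar f_jf_j')$ is therefore nonnegative on $\real$, and
\[
\sum_j\im(\bar P_jP_j')=\im(\bar PP')+R\sum_j\im(\bar f_jf_j')\le\im(\bar PP').
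\]
Thus the relaxation is exact, and the factor $P$ of an optimal $R$ is a
maximizer.
\end{proof}

The design parameters are
\[
\alpha:=\sqrt\gamma A_n\epsilon^2,\qquad h:=\frac{\alpha}{2D},\qquad
\delta:=\epsilon^{3/2},\qquad \rho:=\sqrt2\,\epsilon-4\delta .
\]
As we shall see, $\alpha$ is the amount of slip that one packet can undo. Write
$Z_k:=Z(t_k)$ and $\eta_k:=\eta(t_k)$. The controller uses three kinds of
packets.
\begin{itemize}
\item The \emph{start} packet, sent at $t_0$, is $U=-\rho/h$.
\item A \emph{hold} packet is $(v,\omega)=(v_r(t_k),\omega_r(t_k))$.
\item A \emph{sweep} packet is $U=-\mathrm d\hat Z/\mathrm dt$, where
\begin{equation}\label{eq:sweep}
\hat Z(t_k+\tau)=\rho e_kP_k\Big(\frac{2\tau}h-1\Big)
+\Big(1-\frac\tau h\Big)(Z_k-\rho e_k),\qquad e_k:=\frac{Z_k}{|Z_k|}.
\end{equation}
Here $P_k=P_*$ if $\eta_k<0$, and $P_k=\overline{P_*}$ otherwise.
\end{itemize}
Each of these inputs has degree at most $p$. Since $P_*$ is computed once, no
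optimization is needed online.

\subsection{Event-Triggering Rule}
At $t_k$, $k\ge1$, the controller sends a hold if $|\eta_k|\le\delta/2$ and the
previous packet was not a hold. Otherwise, it sends a sweep. The next event is
\begin{equation}\label{eq:etr}
t_{k+1}:=\begin{cases}
\inf\{t>t_k:\ |Z(t)-Z_k|\ge\delta\ \text{ or }\ |\eta(t)|\ge\delta\},
&\text{after a hold},\\
t_k+h,&\text{otherwise}.
\end{cases}
\end{equation}
We denote the resulting closed loop by $\mathcal S$.

\section{ANALYSIS OF THE NUMBER OF EVENTS}\label{sec:analysis}
We prove three lemmas and then the first main result. In this section, $C$, the
constants in $O(\cdot)$ and the meaning of ``small $\epsilon$'' depend only on
$p,M,D,\gamma,c_2,c_3$.

\begin{lem}\label{lem:normal}
For small $\epsilon$, on any interval on which $V\le\epsilon^2$, we have
$\|X\|=O(\epsilon)$ and
\begin{align}
\sqrt{2V}&=\sqrt{|Z|^2+\eta^2}+O(\epsilon^2),\label{eq:V}\\
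\dot Z&=-U+O(1+\epsilon|U|),\label{eq:Z}\\
\dot\eta&=-\tfrac{\sqrt\gamma}2\im(\bar ZU)-d+O(\epsilon+\epsilon^2|U|),
\label{eq:eta}
\end{align}
the last two relations holding almost everywhere.
\end{lem}
\begin{proof}
The bound on $V$ gives $y_e,\theta_e=O(\epsilon)$. Hence
$\hat\omega=\omega_r+O(\epsilon)$ and $x_e=O(\epsilon)$. So
$x_e-c_3\hat\omega y_e=\xi+O(\epsilon^2)$ and $y_e=\eta+O(\epsilon^2)$, which
proves~\eqref{eq:V}. By~\eqref{eq:error},
$\frac{\mathrm d}{\mathrm dt}(\kappa y_e)=O(1+\epsilon|U|)$,
and~\eqref{eq:Z} follows. Substituting $\omega=\omega_r-\dot\theta_e$ in the
equation for $y_e$ gives the identity
\[
\dot\eta=\tfrac12(\xi\dot\theta_e-\theta_e\dot\xi)-d+v_r\sin\theta_e
-\omega_rx_e-\theta_e\tfrac{\mathrm d}{\mathrm dt}(\kappa y_e).
\]
The first term equals $\frac{\sqrt\gamma}2\im(\bar Z\dot Z)$. Now
\eqref{eq:Z} yields~\eqref{eq:eta}.
\end{proof}

The next lemma describes one packet. It needs no bound on the coefficients.

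\begin{lem}\label{lem:packet}
Let $\epsilon$ be small. Suppose that on $[t',t'']$, of length
$\tau\le\epsilon$, the input $U$ is a polynomial of degree at most $p$ and
$V\le\epsilon^2$. Let $\hat Z(t):=Z(t')-\int_{t'}^tU$. Then
$|Z-\hat Z|\le C(\tau+\epsilon^2)$ on $[t',t'']$, and
\[
\eta(t'')-\eta(t')=\tfrac{\sqrt\gamma}2\A(\hat Z)-\int_{t'}^{t''}d\dd t
+O\big(\epsilon(\tau+\epsilon^2)\big).
\]
\end{lem}
\begin{proof}
Let $l:=\int_{t'}^{t''}|U|$, the length of $\hat Z$. By~\eqref{eq:Z},
$|Z-\hat Z|\le C(\tau+\epsilon l)$. Since $\deg\hat Z\le n$, (F1) gives
$l\le\pi n\max|\hat Z|\le C(\epsilon+\epsilon l)$. Hence $l=O(\epsilon)$ for
small $\epsilon$, and the first claim follows. For the second claim,
integrate~\eqref{eq:eta} and replace $Z$ by $\hat Z$. The replacement costs at
most $Cl(\tau+\epsilon^2)$.
\end{proof}

\begin{lem}\label{lem:loop}
For small $\epsilon$, the system $\mathcal S$ is well defined and satisfies
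$V<\epsilon^2$ for all $t\ge0$. Every hold lasts at least $\delta/C$. Moreover,
with integrals over $[t_k,t_{k+1}]$,
\begin{equation}\label{eq:incr}
|\eta_{k+1}|-|\eta_k|\le\begin{cases}
\int|d|+C\epsilon(t_{k+1}-t_k),&\text{for a hold},\\
\int|d|-\alpha(1-C\sqrt\epsilon),&\text{for a sweep with }|\eta_k|>\delta/2,\\
C\epsilon^2,&\text{for any other packet}.
\end{cases}
\end{equation}
\end{lem}
\begin{proof}
We argue up to the first time, if there is one, at which $V=\epsilon^2$. We show
by induction that at each event with $k\ge1$,
\[
|\eta_k|\le\delta,\qquad \big||Z_k|-\rho\big|\le
\begin{cases}2\delta,&\text{if the previous packet was a hold},\\
\delta,&\text{otherwise},\end{cases}
\]
and that at all times
\begin{equation}\label{eq:inv}
|Z|\le\rho+3\delta,\qquad|\eta|\le2\delta .
\end{equation}
In particular $Z_k\neq0$, so~\eqref{eq:sweep} makes sense. Note that
$h=O(\epsilon^2)$ and $\epsilon^2=o(\delta)$.

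During the start packet, $\hat Z$ moves along the real axis from $0$ to $\rho$.
Lemma~\ref{lem:packet} gives $Z=\hat Z+O(\epsilon^2)$ and $\eta=O(\epsilon^2)$,
which starts the induction.

During a hold, the required bounds follow from~\eqref{eq:etr}. Here $U=O(1)$, so
$\dot Z=O(1)$ and $\dot\eta=-d+O(\epsilon)$. As $|\eta_k|\le\delta/2$, the hold
lasts at least $\delta/C$. The first case of~\eqref{eq:incr} also follows.

During a sweep, \eqref{eq:sweep} gives $\hat Z(t_k)=Z_k$,
$|\hat Z|\le\rho+2\delta$ and $|\hat Z(t_k+h)|=\rho$. By
Lemma~\ref{lem:packet}, applied to initial segments of the packet,
$Z=\hat Z+O(\epsilon^2)$ and $\eta=\eta_k+O(\epsilon^2)$. This
proves~\eqref{eq:inv} and the bound on $|Z_{k+1}|$. If $|\eta_k|\le\delta/2$, it
also gives $|\eta_{k+1}|\le\delta$ and the last case of~\eqref{eq:incr}. Suppose
that $|\eta_k|>\delta/2$, so that $\eta$ keeps its sign. The two terms
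in~\eqref{eq:sweep} have size and length $O(\epsilon)$ and $O(\delta)$,
respectively. Hence
\[
\tfrac{\sqrt\gamma}2\A(\hat Z)
=-\operatorname{sgn}(\eta_k)\tfrac{\sqrt\gamma}2\rho^2A_n+O(\epsilon\delta)
=-\operatorname{sgn}(\eta_k)\,\alpha\,(1+O(\sqrt\epsilon)).
\]
This gives the second case of~\eqref{eq:incr}. Since $\int|d|\le Dh=\alpha/2$,
we get $|\eta_{k+1}|\le|\eta_k|\le\delta$. The induction is complete.

Finally, \eqref{eq:V} and~\eqref{eq:inv} give
$\sqrt{2V}\le\sqrt2\,\epsilon-\delta+O(\epsilon^2)<\sqrt2\,\epsilon$. So $V$
never reaches $\epsilon^2$.
\end{proof}

\begin{thm}[Minimum number of events]\label{thm:events}
Let (A1) hold, let $p\ge0$ and let $\epsilon$ be small. Then,
\begin{itemize}
\item any admissible input that keeps $V\le\epsilon^2$ on an interval
$[t',t'']$ has at least
\[
\frac{1}{\sqrt\gamma A_{p+1}\epsilon^2}\Big|\int_{t'}^{t''}d\dd t\Big|
-\frac{C(1+t''-t')}{\epsilon}
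\]
events in $(t',t'')$;
\item the system $\mathcal S$ keeps $V\le\epsilon^2$ for all time, its
inter-event times are at least $h$, and for every $T$ its number of events in
$[0,T)$ is at most
\[
\frac{1}{\sqrt\gamma A_{p+1}\epsilon^2}\int_0^T|d|\dd t+C(1+T\epsilon^{-3/2});
\]
\item consequently,
\[
\lim_{\epsilon\to0}\epsilon^2N_p(\epsilon)
=\frac1{\sqrt\gamma A_{p+1}}\int_0^T|d|\dd t .
\]
\end{itemize}
\end{thm}
\begin{proof}
Suppose that there are $N$ events in $(t',t'')$. Subdividing long packets, we
split $[t',t'']$ into $N'\le N+1+(t''-t')/\epsilon$ intervals to which
Lemma~\ref{lem:packet} applies. On such an interval, of length $\tau$,
\eqref{eq:V} gives $|\hat Z|\le\sqrt2\,\epsilon+C(\tau+\epsilon^2)$. By the
definition of $A_n$,
\[
\tfrac{\sqrt\gamma}2|\A(\hat Z)|\le\alpha+C\epsilon(\tau+\epsilon^2).
\]
We sum the identity of Lemma~\ref{lem:packet} over these intervals and use
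$\eta(t'),\eta(t'')=O(\epsilon)$ to get
\[
\Big|\int_{t'}^{t''}d\dd t\Big|\le\alpha(1+C\epsilon)N'+C\epsilon(1+t''-t').
\]
Since $|d|\le D$, this proves the first statement.

For the second statement, the bounds on $V$ and on the inter-event times come
from Lemma~\ref{lem:loop}. Let $N_s$ be the number of sweeps with
$|\eta_k|>\delta/2$ that are completed by time $T$. Every other completed packet
is the start packet, a hold, or a sweep directly after a hold. There are at most
$C(1+T/\delta)$ of these. Summing~\eqref{eq:incr} over the completed packets and
using $\eta_0=0$, we obtain
\[
\alpha(1-C\sqrt\epsilon)N_s\le\int_0^T|d|\dd t+C\epsilon T
+C\epsilon^2(1+T/\delta),
\]
which gives the stated count.

For the last statement, apply the first one to each interval $J$ of a fixed
finite partition of $[0,T]$. This gives
$\liminf\epsilon^2N_p(\epsilon)\ge\sum_J|\int_Jd|/(\sqrt\gamma A_{p+1})$. The
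supremum of $\sum_J|\int_Jd|$ over all partitions is $\int_0^T|d|$. The second
statement supplies the matching upper limit.
\end{proof}

\begin{rem}[Size of the inputs]
The sweeps use inputs of size $O(1/\epsilon)$, by (F2). This order cannot be
avoided. Integrating~\eqref{eq:eta} shows that any input, polynomial or not,
that keeps $V\le\epsilon^2$ satisfies
$|\int_0^Td|\le C\epsilon(1+T+\int_0^T|U|)$. The theorem thus concerns slip that
is large compared with the tolerance. It does not give the order of
$N_p(\epsilon)$ when $d=0$.
\end{rem}

\section{ANALYSIS OF THE AREA CONSTANT}\label{sec:area}
It remains to evaluate $A_n$. By (F1), $A_n\le\pi n$. Equality would require
$P(-\cos\phi)$ to be a multiple of $e^{in|\phi|}$, which has corners at $\phi=0$
and $\phi=\pi$. The two lemmas below find the cost of removing these corners.
In this section, all constants are absolute and
\[
L:=\log(4\pi e\,n).
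\]

\begin{lem}\label{lem:lower}
$A_n\ge\pi n-L^2/\pi-C$.
\end{lem}
\begin{proof}
\emph{Step 1: an approximate extremal.} Define
\[
a(\phi):=\tfrac12+\tfrac1\pi\arctan(2n\sin\phi),\qquad
b(\phi):=a(-\phi)=1-a(\phi),\qquad \sigma(\phi):=1+n|\sin\phi| .
\]
Let $\ell:=\log a$, and let
$\tilde\ell(\phi):=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^\pi
\ell(\psi)\cot\frac{\phi-\psi}2\dd\psi$ be its conjugate function. Then
$g:=\exp(\ell-i\tilde\ell)$ is smooth, has only nonpositive frequencies, and
satisfies $|g|=a$. We claim that
\begin{equation}\label{eq:gder}
|g'/g|\le Cn\sigma^{-3/4},\qquad |g''|\le Cn^2\sigma^{-3/2}.
\end{equation}
The function $\log(\frac12+\frac1\pi\arctan x)$ is $O(\log(2+|x|))$, and its
$j$th derivative is $O((1+|x|)^{-j})$ for $j=1,2,3$. As $\sigma\le2n$, the chain
rule gives
\begin{equation}\label{eq:lder}
|\ell^{(j)}|\le Cn^j\sigma^{1/4-j},\qquad j=0,1,2,3 .
\end{equation}
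Fix $\phi_0$ and put $\sigma_0:=\sigma(\phi_0)$ and $\lambda:=\sigma_0/(2n)$.
With a smooth cutoff, write $\ell=\ell_1+\ell_2$, where $\ell_1$ is supported
within distance $\lambda$ of $\phi_0$ and $\ell_2$ vanishes within distance
$\lambda/2$. On the support of $\ell_1$, $\sigma$ is comparable to $\sigma_0$.
Hence $|\ell_1^{(j)}|\le C\sigma_0^{1/4}\lambda^{-j}$ for $j\le3$. For $j=1,2$,
we move the derivatives onto $\ell_1$ in the first part and onto the kernel in
the second part, and obtain
\[
|\tilde\ell^{(j)}(\phi_0)|\le C\lambda\max|\ell_1^{(j+1)}|
+C\int_{\lambda/2}^\pi\frac{\sigma_0^{1/4}(1+\psi/\lambda)^{1/4}}{\psi^{j+1}}
\dd\psi\le C\sigma_0^{1/4}\lambda^{-j}.
\]
So $\tilde\ell$ also satisfies~\eqref{eq:lder} for $j=1,2$. Since $|g|\le1$,
this proves~\eqref{eq:gder}.

\emph{Step 2: a feasible polynomial.} Let $\mathcal J$ be the Jackson kernel
proportional to $(\sin(k\psi/2)/\sin(\psi/2))^6$, with
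$k=\lfloor2n/3\rfloor+1$ and $\int_{-\pi}^\pi\mathcal J=1$. It is an even
nonnegative trigonometric polynomial of degree at most $2n$, and
$\mathcal J(\psi)\le Cn(1+n|\psi|)^{-6}$ for $|\psi|\le\pi$. Put
$g_n:=\mathcal J*g$ and
\[
F(\phi):=e^{in\phi}g_n(\phi)+e^{-in\phi}g_n(-\phi),\qquad
F_0(\phi):=e^{in\phi}g(\phi)+e^{-in\phi}g(-\phi).
\]
The frequencies of $g_n$ lie in $[-2n,0]$. So $F$ is an even trigonometric
polynomial of degree at most $n$, that is, $F(\phi)=P(-\cos\phi)$ with
$\deg P\le n$. Also $|F|\le\mathcal J*a+\mathcal J*b=1$. Hence $A_n\ge\A(F)$,
where areas are now taken over $[0,\pi]$.

Taylor's formula, the evenness of $\mathcal J$, \eqref{eq:gder} and the
inequality $\sigma(\phi)\le\sigma(\phi+\psi)(1+n|\psi|)$ give
\[
|g_n-g|\le C\sigma^{-3/2}\int_{-\pi}^\pi\mathcal J(\psi)(1+n|\psi|)^{7/2}\dd\psi
\le C\sigma^{-3/2}.
\]
Since $|F'|,|F_0'|\le Cn$, an integration by parts yields
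\[
|\A(F)-\A(F_0)|\le C+Cn\int_0^\pi\sigma^{-3/2}\dd\phi\le C.
\]

\emph{Step 3: the area of $F_0$.} In $\im(\bar F_0F_0')$, the diagonal terms are
$a^2(n-\tilde\ell'(\phi))$ and $-b^2(n-\tilde\ell'(-\phi))$. The two cross terms
in which the derivative falls on $e^{\pm in\phi}$ cancel. The other cross terms
are $O(bn\sigma^{-3/4})$, by~\eqref{eq:gder}. On $[0,\pi]$ we have
$b\le C/\sigma$, and $a^2-b^2=1-2b$. Therefore
\[
\im(\bar F_0F_0')=n-2nb-\tilde\ell'+O(n\sigma^{-7/4}).
\]
The identity $\tan\frac\psi2+\cot\frac\psi2=2/\sin\psi$ gives
$\tilde\ell(\pi)-\tilde\ell(0)
=\frac1\pi\int_0^\pi\frac{\log(a/b)}{\sin\psi}\dd\psi$. Thus
\[
\A(F_0)=\pi n-\int_0^\pi\Big(2nb+\frac{\log(a/b)}{\pi\sin\phi}\Big)\dd\phi+O(1).
\]
Where $n\sin\phi\le1$, the integrand is $O(n)$ and contributes $O(1)$.
Elsewhere, $b=(1+O(1/\sigma))/(2\pi n\sin\phi)$, and the integrand equals
\[
\frac{\log(2\pi en\sin\phi)+O(1/\sigma)}{\pi\sin\phi}.
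\]
On each half of $[0,\pi]$, substitute $\sin\phi=\sech x$, so that
$|\mathrm d\phi|/\sin\phi=|\mathrm dx|$. The integral becomes
$\frac2\pi\int_0^{x_1}(L-x)\dd x+O(1)$, where $\cosh x_1=n$. As $x_1=L+O(1)$,
this is $L^2/\pi+O(1)$.
\end{proof}

For the converse, we express the area through $|P|^2$ alone. A large area
forces $|P|^2$ to grow quickly outside $I$. Such growth forces $|P|^2$ to dip
below $1$ inside $I$, which in turn loses area.

\begin{lem}\label{lem:upper}
$A_n\le\pi n-L^2/\pi+C$.
\end{lem}
\begin{proof}
\emph{Step 1: elimination of the phase.} By Proposition~\ref{prop:extremal},
$P_*$ is a limit of feasible polynomials with all zeros in the open upper
half-plane, namely the normalized translates $P_*(t-i\nu)$ with $\nu\downarrow0$.
It suffices to bound $\A(P)$ for such a polynomial $P$. Let $R$ be the
polynomial that equals $|P|^2$ on $\real$, and let $S:=1-R$. Then $R>0$ on
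$\real$ and $0\le S\le1$ on $I$. For $\im z>0$, integration by parts gives
\[
\frac1{2\pi}\,\mathrm{p.v.}\!\int_\real
\frac{\log|s-z|^2-\log|t-z|^2}{(s-t)^2}\dd s
=\frac1\pi\,\mathrm{p.v.}\!\int_\real\frac{s-\re z}{|s-z|^2(s-t)}\dd s
=\frac{\im z}{|t-z|^2}.
\]
By~\eqref{eq:zeros}, therefore,
\[
\im(\bar PP')(t)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_\real H(s,t)\dd s,\qquad
H(s,t):=\frac{R(t)\log(R(s)/R(t))}{(s-t)^2}.
\]
The principal value converges uniformly for $t\in I$. Since
$H(s,t)+H(t,s)\le0$, the square $I\times I$ makes a nonpositive contribution to
$\A(P)$. Hence
\begin{equation}\label{eq:outer}
\A(P)\le\frac1{2\pi}\int_{|s|>1}\int_IH(s,t)\dd t\dd s,
\end{equation}
and this integral converges absolutely. We write $s=(r+r^{-1})/2$ with
$0<|r|<1$, and $t=\cos\phi$. Direct computation gives
\begin{equation}\label{eq:ident}
\frac{|\mathrm ds|}{(s-\cos\phi)^2}
=\frac{2(1-r^2)\,|\mathrm dr|}{|e^{i\phi}-r|^4},\qquad
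\Big(\int_I\frac{\mathrm dt}{(s-t)^2}\Big)|\mathrm ds|
=\frac{4\,|\mathrm dr|}{1-r^2},\qquad
\int_{|s|>1}\frac{\log(1/|r|)}{(s-\cos\phi)^2}\dd s=\frac\pi{\sin\phi}.
\end{equation}
For the last identity, integrate by parts and use
$\int_0^\infty(\cosh x-\cos\phi)^{-1}\dd x=(\pi-\phi)/\sin\phi$.

\emph{Step 2: the part near $I$.} Let $K\ge2$ be an absolute constant, fixed in
Step 3. As $A_n\le\pi n$, we may assume that $n\ge2K$. Define $r_0\in(0,1)$ by
$n(1-r_0^2)=K$. The range $r_0\le|r|<1$ corresponds to $1<|s|\le s_0$, where
$s_0=1+O(n^{-2})$. By (F2), $R\le C$ and $|R'|\le Cn^2$ on $[-s_0,s_0]$. The
inequality $\log x\le x-1$ then gives
\[
H(s,t)\le\frac{R(s)-R(t)}{(s-t)^2}\le C\,\frac{\min\{1,n^2|s-t|\}}{(s-t)^2}.
\]
Rescaling by $n^2$, this range contributes to~\eqref{eq:outer} at most
$C\int_0^C\int_0^\infty\min\{1,x+y\}(x+y)^{-2}\dd y\dd x=O(1)$.

\emph{Step 3: the part far from $I$.} For a constant $B>0$, define
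\[
W(w):=\exp\big(-B\,(K+n(1-w^2))^{-1/2}\big),\qquad
m(r):=\pi n(1-r^2)W(r).
\]
The function $W$ is analytic on a neighborhood of the closed unit disc, and
$0<W\le1$ on $I$. For $|r|\le r_0$, we use $\log x\le x-1$ with
$x=R(s)r^{2n}m(r)/R(t)$:
\[
R(t)\log\frac{R(s)}{R(t)}\le2nR(t)\log\frac1{|r|}-R(t)\log(e\,m(r))
+R(s)r^{2n}m(r).
\]
Insert this in~\eqref{eq:outer}, write $R(t)=1-S(t)$ and use~\eqref{eq:ident}.
With $S$ evaluated at $\cos\phi$, we obtain
\begin{equation}\label{eq:master}
\A(P)\le C+\pi n-G_1-\int_0^\pi(n-\chi)S\dd\phi+G_2,
\end{equation}
where
\[
G_1:=\frac2\pi\int_{-r_0}^{r_0}\frac{\log(e\,m(r))}{1-r^2}\dd r,\qquad
G_2:=2n\int_{-r_0}^{r_0}R(s)r^{2n}W(r)\dd r,
\]
\[
\chi(\phi):=\frac{\sin\phi}\pi\int_{-r_0}^{r_0}
\frac{(1-r^2)\log(e\,m(r))}{|e^{i\phi}-r|^4}\dd r .
\]
Let $\beta(\phi):=(K+n|\sin\phi|)^{-1/2}$. In the last integral, put $x=1-|r|$.
Then $x\ge K/(2n)$, $\log(e\,m(r))\le\sqrt{2\pi enx}$ and
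$|e^{i\phi}-r|\ge\max\{x,\sin\phi\}$. So $\chi(\phi)$ is at most a numerical
constant times $\sqrt n\int_{K/2n}^\infty(x+\sin\phi)^{-3/2}\dd x$, and
\begin{equation}\label{eq:chi}
\chi\le C_0n\beta,
\end{equation}
where $C_0$ depends on neither $B$ nor $K$. We now fix $B:=12C_0$ and
$K:=\max\{2,B^2\}$. For $w=e^{i\phi}$, the number $\zeta=K+n(1-w^2)$ satisfies
$\re\zeta>0$ and $|\zeta|\le2\beta^{-2}$. Hence $\re\zeta^{-1/2}\ge\beta/2$.
Since $B\beta\le1$,
\begin{equation}\label{eq:W}
|W(e^{i\phi})|\le e^{-B\beta/2}\le1-B\beta/4=1-3C_0\beta .
\end{equation}

\emph{Step 4: the bound on $G_2$.} By (F3), $S(\cos\phi)=|q(e^{i\phi})|^2$ for a
real polynomial $q$ of degree at most $2n$. Write $f^*(w):=w^{2n}f(1/w)$. Then
$r^{2n}S(s)=q(r)q^*(r)$, and $|q|,|q^*|\le1$ on the unit disc. Define
\[
\Lambda f(w):=\tfrac12\big[f(we^{i\pi/(4n)})+f(we^{-i\pi/(4n)})\big],\qquad
q_1:=\Lambda q,\qquad q_2:=\Lambda(q^*),
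\]
and let $Q:=|q_1|^2+|q_2|^2$ on the unit circle. The operator $\Lambda$
multiplies $w^j$ by $\lambda_j=\cos(\pi j/(4n))$, and
$\lambda_j^2+\lambda_{2n-j}^2=1$. Hence $q_1,q_2$ are real, and Parseval's
identity and evenness give
\begin{equation}\label{eq:pars}
\int_0^\pi Q\dd\phi=\int_0^\pi S\dd\phi .
\end{equation}
The same relation between the $\lambda_j$ gives
$q=\Lambda q_1+(\Lambda q_2)^*$. So $S\le2\Lambda Q$ on the circle. As $K\ge2$,
we also have $\Lambda\beta\le\sqrt2\,\beta$. Since $\Lambda$ is self-adjoint on
the circle,
\begin{equation}\label{eq:weighted}
\int_0^\pi S\beta\dd\phi\le3\int_0^\pi Q\beta\dd\phi .
\end{equation}
By Cauchy's estimates for the first two derivatives, $q(r)-q_1(r)$ and
$q^*(r)-q_2(r)$ are $O(n^{-2}(1-|r|)^{-2})$. Moreover,
$n^{-1}\int_{-r_0}^{r_0}(1-|r|)^{-2}\dd r=O(1)$ and $2n\int_Ir^{2n}\dd r\le2$.
From $R(s)r^{2n}=r^{2n}-q(r)q^*(r)$ we thus get
\[
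G_2\le C+n\int_{-1}^1(q_1^2+q_2^2)W\dd r
\le C+n\int_0^\pi Q\,|W(e^{i\phi})|\dd\phi .
\]
The last step moves the path of integration to the upper semicircle, as in the
proof of the Fej\'er--Riesz inequality~\cite{Duren}. Using~\eqref{eq:W},
\eqref{eq:pars}, \eqref{eq:weighted} and~\eqref{eq:chi} in this order,
\[
G_2\le C+\int_0^\pi(n-C_0n\beta)S\dd\phi\le C+\int_0^\pi(n-\chi)S\dd\phi .
\]
So~\eqref{eq:master} reduces to $\A(P)\le\pi n-G_1+C$.

\emph{Step 5: the value of $G_1$.} Since $|\log W(r)|\le B(n(1-r^2))^{-1/2}$,
the factor $W$ contributes $O(1)$ to $G_1$. Substitute $r=\tanh x$, so that
$\log(\pi en(1-r^2))=L-2x+O(e^{-2x})$ for $x\ge0$. If $r_0=\tanh x_0$, then
$2x_0=L+O(1)$, and
\[
G_1=\frac4\pi\int_0^{x_0}(L-2x)\dd x+O(1)=\frac{L^2}\pi+O(1).\qedhere
\]
\end{proof}

We can now state the second main result.

\begin{thm}[Largest area swept by a polynomial curve]\label{thm:area}
The constants~\eqref{eq:An} satisfy
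\begin{itemize}
\item $A_n=\pi n-\frac1\pi\log^2(4\pi e\,n)+O(1)$ as $n\to\infty$;
\item $2(n-1)<A_n\le\pi n$ for all $n\ge1$;
\item $A_1=1$, $A_2=(1+8\sqrt6/3)^{1/2}=2.744\ldots$, and $A_4>7$.
\end{itemize}
\end{thm}
\begin{proof}
The first statement combines Lemmas~\ref{lem:lower} and~\ref{lem:upper}. For a
linear $P$, $\A(P)=\im(\overline{P(-1)}P(1))$, so $A_1=1$. The bound
$A_n\le\pi n$ follows from (F1). For $p=n-1\ge1$, the function
$F(\phi)=\cos p\phi+i\sin\phi\sin p\phi$ is an even trigonometric polynomial of
degree $n$ with $|F|\le1$. On $[0,\pi]$,
\[
\A(F)=\int_0^\pi\big(p\sin\phi+\tfrac12\cos\phi\sin2p\phi\big)\dd\phi
=2p+\frac{2p}{4p^2-1}>2(n-1).
\]

For a quadratic $P$ with values $z_-,z_0,z_+$ at $-1,0,1$,
\[
\A(P)=\tfrac43\im\big(\bar z_0(z_+-z_-)\big)-\tfrac13\im(\bar z_-z_+).
\]
This is affine in each value, so its maximum over the unit disc is attained with
all three values on the unit circle. After a rotation,
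$z_\pm=e^{\pm i\vartheta}$ with $\vartheta\in[0,\pi]$. The best choice of $z_0$
is then $1$, which gives $\frac83\sin\vartheta-\frac13\sin2\vartheta$. The
interpolant is feasible, because $|P(t)|^2=1-(1-\cos\vartheta)^2t^2(1-t^2)$.
The maximum is at $\cos\vartheta=1-\sqrt{3/2}$ and has the stated value.

Finally, $P(t)=1-\frac{11}2t^2+4t^4+i(\frac83t-\frac72t^3)$ has
$\A(P)=631/90>7$. With $x=t^2$,
\[
1-|P|^2=x\big(\tfrac{35}9-\tfrac{235}{12}x+\tfrac{127}4x^2-16x^3\big).
\]
On $[0,1]$, the cubic has its local minima at $x=47/96$ and $x=1$, and it
exceeds $0.03$ at both. So $P$ is feasible.
\end{proof}

\section{COMPARISON OF PACKET FORMATS AND TOLERANCES}
In this section, we assume (A1) and $\int_0^T|d|>0$. By
Theorems~\ref{thm:events} and~\ref{thm:area},
$N_0(\epsilon)/N_p(\epsilon)\to A_{p+1}$ as $\epsilon\to0$. For instance,
\cite{source} uses cubic packets. For small $\epsilon$, the best ZOH input needs
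more than seven times as many events as $\mathcal S$ with $p=3$.

A polynomial packet carries $2n$ real numbers. It is therefore fairer to compare
it with a packet of $n$ samples of $(v,\omega)$. We let the sample times be
arbitrary and do not count them in the payload. Let $N^{\rm hold}_n(\epsilon)$
and $N^{\rm lin}_n(\epsilon)$ be the least numbers of such packets that keep
$V\le\epsilon^2$ on $[0,T]$, when the samples are held and linearly
interpolated, respectively.

\begin{cor}[Equal payload]\label{cor:lists}
For $n=p+1$,
\[
\lim_{\epsilon\to0}\frac{N_n^{\rm hold}(\epsilon)}{N_p(\epsilon)}=\frac{A_n}n,
\qquad
\liminf_{\epsilon\to0}\frac{N_n^{\rm lin}(\epsilon)}{N_p(\epsilon)}
\ge\frac{A_n}{nA_2}.
\]
The first ratio exceeds $1$ for every $p\ge1$ and tends to $\pi$ as
$p\to\infty$. The second bound tends to $\pi/A_2>1.14$.
\end{cor}
\begin{proof}
Grouping ZOH pieces $n$ at a time gives
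$N_n^{\rm hold}=\lceil N_0/n\rceil$. An interpolated packet consists of at most
$n$ pieces of degree at most one, so $N_n^{\rm lin}\ge N_1/n$. Now apply
Theorems~\ref{thm:events} and~\ref{thm:area}.
\end{proof}

Lastly, we consider other tolerance sets, such as a box. Let
$\mathcal K\subset\real^2$ be compact, convex and symmetric about the origin,
with nonempty interior. Let $E$ be the largest area of an ellipse that is
centered at the origin and contained in $\mathcal K$. Define
$N_p^{\mathcal K}(\epsilon)$ like $N_p(\epsilon)$, with $V\le\epsilon^2$
replaced by the conditions $(x_e,\theta_e)\in\epsilon\mathcal K$ and
$|y_e|\le\epsilon$.

\begin{cor}[General tolerance]\label{cor:john}
For $n=p+1$,
\[
\frac{2}{nE}\int_0^T|d|\dd t
\le\liminf_{\epsilon\to0}\epsilon^2N_p^{\mathcal K}(\epsilon)
\le\limsup_{\epsilon\to0}\epsilon^2N_p^{\mathcal K}(\epsilon)
\le\frac{\pi n}{A_n}\cdot\frac{2}{nE}\int_0^T|d|\dd t,
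\]
and $\pi n/A_n=1+O(n^{-1}\log^2n)$ as $n\to\infty$.
\end{cor}
\begin{proof}
Take $\gamma=1$ and $c_3=0$ in~\eqref{eq:coords}, so that $Z=x_e+i\theta_e$.
Relations~\eqref{eq:Z}, \eqref{eq:eta} and Lemma~\ref{lem:packet} use the
tolerance only through $\|X\|=O(\epsilon)$. They thus remain valid, with
constants that depend on $\mathcal K$.

Let $\deg P\le n$ and $P(I)\subset\mathcal K$, and put $F(\phi)=P(-\cos\phi)$.
Apply (F1) to the composition of $F$ with each real linear functional that is
bounded by $1$ on $\mathcal K$. This shows that
$F(\phi)\cos\psi+n^{-1}F'(\phi)\sin\psi\in\mathcal K$ for all $\phi,\psi$. For
fixed $\phi$, these points trace an ellipse of area $\pi|\im(\bar FF')|/n$.
Hence $|\im(\bar FF')|\le nE/\pi$, and $|\A(P)|\le nE$. The proof of the lower
bound in Theorem~\ref{thm:events} now applies with $\frac12nE\epsilon^2$ in
place of $\alpha$.

For the upper bound, apply to both $Z$ and $U$ a real linear map of determinant
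one that takes the largest ellipse to a disc. This preserves the form
of~\eqref{eq:Z} and~\eqref{eq:eta}. In the new coordinates, run the controller
of Section~\ref{sec:design} with $\rho=\epsilon\sqrt{E/\pi}-4\delta$ and
$\alpha=EA_n\epsilon^2/(2\pi)$. Since $y_e=\eta+O(\epsilon^2)$, the
bounds~\eqref{eq:inv} keep the error in the interior of the tolerance set. So
Lemma~\ref{lem:loop} and the count in Theorem~\ref{thm:events} carry over, and
give at most $(1+o(1))\int_0^T|d|/\alpha$ events. The last claim is
Theorem~\ref{thm:area}.
\end{proof}

\section{CONCLUSION}
For a kinematic unicycle with unconstrained inputs and a small tolerance
$V\le\epsilon^2$, we showed that each packet of degree $p$ can undo a lateral
slip of $\sqrt\gamma A_{p+1}\epsilon^2$, to leading order, and no more on
average. An event-triggered controller achieves this without measuring the
slip. We determined $A_n$ up to a bounded error, and deduced that in this regime
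a polynomial coefficient is worth $\pi$ held samples in the limit of high
degree. The results are analytical and have not been tested on hardware. Open
questions include the effects of actuator limits and of quantized coefficients,
and whether the bounded remainder in Theorem~\ref{thm:area} converges.

\end{document}
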